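# A Short Proof of Bayesian Consistency for k'th Order Markov Chains, with a Correction for Unbounded k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian observes one path of a stationary Markov chain with finitely many states and unknown order. Radner (2002) states three consistency theorems for this problem. First, I give a short proof, at full strength, of his theorem for bounded order. It rests on the inequality of arithmetic and geometric means. Second, I show that his theorem for unbounded order is false as stated, even for a fair coin. Its conclusion is recovered when the true transition probabilities are positive and the prior weights of the orders decrease fast enough, and neither condition can be omitted. Finally, I derive his theorem on model revision, together with a version that holds almost surely under the true process.

*Key Words and Phrases:* posterior consistency, Markov order, Hellinger affinity, model revision

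## 1 Introduction

This note concerns whether a Bayesian eventually learns the law of a finite-state Markov chain from a single path. Write $M(k)$ for the stationary chains of order $k$, and $M$ for the union of these sets. Radner (2002) treats a prior on one $M(k)$ (his Theorem 6), a mixture of priors on all the $M(k)$ (his Theorem 9), and a sequence of priors adopted one after another (his Theorem 10). The first theorem takes most of his work, and the other two are deduced from it.

I begin with a short proof of the first theorem (Theorem 1). Radner, following Freedman (1963), proves a lemma for independent observations and then compares log-likelihoods row by row on nested entropy neighborhoods. Sarkar and Dunson (2016) prove a bounded-order result under a Kullback–Leibler support condition, and Papangelou (1996) studies the large deviations of the posterior. (For general dependent data see Shalizi, 2009, and the corrections in Mildner, 2026.) Arguments with log-likelihoods must contend with the singularity of the logarithm at zero. The proof below bounds a root of the likelihood ratio by a *linear* function of the observed frequencies with *bounded* coefficients, so uniformity in the parameter is automatic. It needs no entropy, tests, tail estimates, or reduction to independent observations.

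I next turn to mixtures. **Radner's Theorem 9 cannot be proved at full strength, because it is false.** For any weights on the orders, there are priors satisfying his hypotheses under which an observer of a fair coin becomes certain that one face has probability at least $2/3$ (Theorem 2). I prove a corrected statement in its place: given any priors of full support, all sufficiently fast-decreasing weights yield consistency at every chain with positive transition probabilities (Theorem 3).

The last section proves Radner's theorem on model revision at full strength (Theorem 5). It also shows that slow revision is almost surely consistent for a class of processes that need not be Markov (Corollary 6).

**Acknowledgements**

Several ideas are borrowed. Separate bounds on the numerator and denominator of the posterior are classical (Freedman, 1963; Schwartz, 1965). Square roots of likelihood ratios are a standard tool (van de Geer, 1993), and Walker (2004) combines them with the inequality of means in a martingale argument. I claim only the direct pathwise use of these ideas here.

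The thinly spread prior in Theorem 2 is in the spirit of Freedman (1963, 1965). The fair coin is also the troublesome case in Diaconis and Freedman (1993), for binary regression, and in Csiszár and Shields (2000), for Bayesian estimation of the order itself. Giving very little weight to large models is a familiar remedy (Diaconis and Freedman, 1993; Shalizi, 2009).

## 2 Preliminaries

Let $I$ be a finite set, $X=I^{\mathbb N}$, and $S$ the set of stationary probability measures on $X$. For a finite word $w$, let $\theta(w)$ be the probability under $\theta$ that the path begins with $w$. Weak* convergence in $S$ means convergence of $\theta(w)$ for every $w$. In this topology $S$ is compact, with metric

$$d(\theta,\phi)=\sum_{m\ge1}2^{-m}\max_{|w|=m}|\theta(w)-\phi(w)|.$$

Consider pairs $(Q,s)$, where $Q=(q_{hj})$ gives the probability that $j\in I$ follows $h\in I^k$, and $s$ is an invariant probability vector for the resulting chain on $I^k$. These pairs form a compact set. Each defines a stationary process by

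$$\theta(w)=s_h\prod_{t=1}^T q_{e(t)}. \tag{1}$$

Here $|w|=k+T$, the first $k$ letters of $w$ form $h$, and $e(1),\dots,e(T)$ are its successive subwords of length $k+1$. The set of these processes is $M(k)$. It is compact, and $M(k)\subset M(k+1)$. Note that $s_h=\theta(h)$, and that $q_{hj}=\theta(hj)/\theta(h)$ when $s_h>0$. A member of $M(k)$ is therefore determined by its values on $I^{k+1}$.

Let $f_e(w)$ be the fraction of the subwords $e(t)$ that equal $e$, and let $x_n$ be the word formed by the first $n$ observations. Call $\theta$ *irreducible in* $M(k)$ if its chain on $I^k$ is irreducible. I use the standard facts that $s$ is then the only invariant probability vector, that every $s_h>0$, and that the strong law holds:

$$f_{hj}(x_n)\to s_hq_{hj}\qquad\theta\text{-a.s.} \tag{2}$$

Call $\theta\in S$ *positive* if there is a $\gamma>0$ such that $\theta(wj)\ge\gamma\,\theta(w)$ for all words $w$ and letters $j$. For $\theta\in M(k)$ this means that every $q_{hj}>0$. Equivalently, $\theta$ is irreducible in $M(\ell)$ for every $\ell\ge k$.

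The posterior of a prior $\mu$, after observing $w$, is

$$\psi(w)(A)=\frac{\int_A\theta(w)\,d\mu(\theta)}{\int\theta(w)\,d\mu(\theta)}.$$

The prior is *consistent for* $\theta'$ if, $\theta'$-almost surely, $\psi(x_n)(B)\to1$ for every open $B\ni\theta'$. This is the same as almost sure weak* convergence of the posterior to the Dirac measure $D(\theta')$.

## 3 Consistency in $M$

### 3.1 Priors on $M(k)$

**Theorem 1** (Radner's Theorem 6). *Let $\mu[M(k)]=1$, and let $\theta'=(Q',s')$ be irreducible in $M(k)$ and belong to the support of $\mu$. Then $\mu$ is consistent for $\theta'$.*

*More precisely, for every open $B\ni\theta'$, one has $\psi(w)(B)\to1$ along any sequence of words such that*

$$|w|\to\infty,\qquad\theta'(w)>0,\qquad f_{hj}(w)\to s'_hq'_{hj}\ \text{ for all }h,j. \tag{3}$$

**Proof.** By (2), the observed words satisfy (3) almost surely, so it suffices to prove the second statement. Define

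$$\rho(Q)=\sum_{h,j}s'_h\sqrt{q_{hj}q'_{hj}}=1-\frac12\sum_{h,j}s'_h\Big(\sqrt{q_{hj}}-\sqrt{q'_{hj}}\Big)^2.$$

This is less than 1 unless $Q=Q'$, in which case also $s=s'$. The pairs whose process lies outside $B$ form a compact set. Choose $\lambda\in(0,1)$ strictly larger than the maximum of $\rho$ on that set, or arbitrarily if the set is empty.

Put $E=\{e:q'_e>0\}$, $c=\min_h s'_h$, and $T=|w|-k$. Every $e(t)$ lies in $E$, since $\theta'(w)>0$. By the inequality of arithmetic and geometric means,

$$\left(\prod_{t=1}^T\frac{q_{e(t)}}{q'_{e(t)}}\right)^{1/(2T)}\le\ \sum_{e\in E}f_e(w)\sqrt{\frac{q_e}{q'_e}}.$$

The sum is finite and $q_e\le1$, so by (3) the right side converges to $\rho(Q)$ uniformly in $Q$. Hence, far enough along the sequence, (1) gives

$$\theta(w)\le c^{-1}\lambda^{2T}\,\theta'(w)\qquad\text{for all }\theta\in M(k)\setminus B. \tag{4}$$

Now let $V$ be the set of $\theta\in M(k)$ with $s_h>\lambda s'_h$ for all $h$ and $q_e>\lambda q'_e$ for all $e\in E$. It is a neighborhood of $\theta'$ in $M(k)$, so $\mu(V)>0$. Comparing the factors in (1) one at a time gives

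$$\theta(w)\ge\lambda^{T+1}\,\theta'(w)\qquad\text{for all }\theta\in V. \tag{5}$$

Integrating (4) and (5) and dividing,

$$\psi(w)(B^c)\le\frac{\lambda^{T-1}}{c\,\mu(V)}\longrightarrow0.\qquad\blacksquare$$

The proof allows periodic chains, zero transition probabilities, and priors that charge reducible chains. It also gives a geometric rate. Since $(Q,s)$ is a continuous function of $\theta$ near $\theta'$, the conclusion holds for Euclidean neighborhoods as well.

### 3.2 Priors on all of $M$

Let each $\mu_k$ be a prior with full support on $M(k)$, and put

$$\mu=\sum_{k\ge0}\alpha_k\mu_k,\qquad\alpha_k>0,\qquad\sum_k\alpha_k=1. \tag{6}$$

Write $\psi^k$ for the posterior of $\mu_k$, and set $m_k(w)=\int\theta(w)\,d\mu_k(\theta)$ and $m=\sum_k\alpha_km_k$. Full support implies that $m_k(w)>0$ for every word $w$.

Radner's Theorem 9 asserts that every prior (6) is consistent for every $\theta'$ that is irreducible in some $M(k')$. Two steps of his argument fail. The first applies the bounded-order theorem in every $M(k)$ with $k\ge k'$, although $\theta'$ need not be irreducible there.

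**Example.** Let $\theta'$ give probability $1/2$ to each of $0101\ldots$ and $1010\ldots$. It is irreducible in $M(1)$. Let $\theta^*$ be the average of $\theta'$ and the point mass at $000\ldots$. Then $\theta^*\in M(2)$, since each letter repeats the one two dates earlier. Almost surely under $\theta'$, we have $\theta^*(x_n)=1/4$ for $n\ge2$, so

$$\psi(x_n)\{\theta^*\}\ge\mu\{\theta^*\}/4.$$

If $\mu_2$ has an atom at $\theta^*$, consistency fails for every choice of weights.

The second step is an appeal to dominated convergence. The bound used there needs $m_k\le m$, whereas only $\alpha_km_k\le m$ is available. As a result the theorem fails even at a process that is irreducible in every order.

**Theorem 2.** *Let $I=\{0,1\}$, and let $p$ be the law of independent fair tosses. For any weights $\alpha_k$, there are priors $\mu_k$ with full support on $M(k)$, carried by positive chains, such that the posterior of (6) satisfies*

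$$\psi(x_n)\{\theta:\theta(0)\ge2/3\}\to1\qquad p\text{-a.s.}$$

*Since $p(0)=1/2$, the prior $\mu$ is not consistent for $p$.*

**Proof.** I first construct biased chains that imitate $p$. Let $\sigma_k\in M(k)$ toss a fair coin after every history except $0^k$, after which it emits 1 with probability $2^{-k-2}$. Its invariant vector is proportional to $2^{k+1}$ at $0^k$ and to 1 elsewhere. This is trivial for $k=0$. For $k\ge1$, these weights put flow $1/2$ on every transition other than the loop at $0^k$, so inflow equals outflow at each state.

The weights sum to less than $3\cdot2^k$. Hence $\sigma_k(h)\ge2^{-k}/3$ for all $h\in I^k$, and $\sigma_k(0)\ge\sigma_k(0^k)\ge2/3$ for $k\ge1$. Also $\sigma_0(0)=3/4$.

If $n\ge k$ and $0^k1$ occurs $N$ times in $x_n$, then (1) gives

$$\sigma_k(x_n)/p(x_n)\ge\tfrac13\,2^{-(k+1)N}.$$

Almost surely under $p$, $N/n\to2^{-k-1}$. Therefore $b_n=\sum_k\alpha_k\sigma_k(x_n)$ satisfies

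$$\liminf_n\frac1n\log_2\frac{b_n}{p(x_n)}\ \ge\ \sup_k\big[-(k+1)2^{-k-1}\big]=0\qquad\text{a.s.} \tag{7}$$

I next add a little mass to obtain full support. Positive chains are dense in $M(k)$: approximate $\theta$ by the chain whose values on $I^{k+1}$ are $(1-\epsilon)\theta(e)+\epsilon p(e)$. Since $p$ is not isolated, $M(k)$ has a dense sequence $\phi_{k1},\phi_{k2},\dots$ of positive chains different from $p$. If $\phi_{ki}$ has matrix $Q$, then some row of $Q$ is not fair, and (2) gives

$$\frac1n\log_2\frac{\phi_{ki}(x_n)}{p(x_n)}\to2^{-k-1}\sum_h\log_2(4q_{h0}q_{h1})<0\qquad\text{a.s.}$$

Together with (7), this shows that $\phi_{ki}(x_n)/b_n\to0$ a.s. In particular, $Z_{ki}=\sup_n\phi_{ki}(x_n)/b_n$ is a.s. finite.

Choose constants $0<c_{ki}\le2^{-i-1}$ so small that $p\{c_{ki}Z_{ki}>2^{-k-i}\}\le2^{-k-i}$. By the Borel–Cantelli lemma, $\sum_{k,i}c_{ki}Z_{ki}<\infty$ a.s. Define

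$$\mu_k=\Big(1-\sum_{i\ge1}c_{ki}\Big)D(\sigma_k)+\sum_{i\ge1}c_{ki}D(\phi_{ki}).$$

Each $\mu_k$ has full support, and $m(x_n)\ge b_n/2$. Consequently

$$\psi(x_n)\{\theta:\theta(0)<2/3\}\le2\sum_{k,i}c_{ki}\frac{\phi_{ki}(x_n)}{b_n}.$$

Almost surely, each term tends to zero and is bounded by the summable $c_{ki}Z_{ki}$. The sum therefore tends to zero. $\blacksquare$

A corrected theorem must thus restrict the true chain, by the Example, and must let the weights depend on the priors, by Theorem 2. These two changes are enough.

**Theorem 3.** *Given priors $\mu_k$ with full support on $M(k)$, there are numbers $a_k>0$ with the following property. If $\sum_k\alpha_k/a_k<\infty$, then the prior (6) is consistent for every positive $\theta'\in M$.*

The missing dominating sequence comes from a lemma that will also be used in Section 4.

**Lemma 4.** *There are dates $t(0)<t(1)<\cdots$, depending only on the priors $\mu_k$, for which the following holds. Let $\theta'\in S$ be positive and ergodic, and let $\delta>0$. Then $\theta'$-almost surely there is a $K$ such that*

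$$\psi^k(x_n)\{\theta:d(\theta,\theta')\ge\delta\}\le2^{-k}\qquad\text{for all }k\ge K,\ n\ge t(k).$$

**Proof.** For a word $w$, let $\hat w\in S$ be the average of the point masses at the $|w|$ shifts of $www\ldots$. For each fixed $e$, $\hat w(e)-f_e(w)\to0$ as $|w|\to\infty$. Put $\pi_k=(k+1)^{-(k+1)}$. Call $w$ *$k$-rich* if every word of length $k+1$ occurs in it at least $\frac12\pi_k\lfloor|w|/(k+1)\rfloor$ times.

For fixed $k$, I claim that every sufficiently long $k$-rich word satisfies

$$\psi^k(w)\{\theta:d(\theta,\hat w)>2^{-k}\}\le2^{-k}. \tag{8}$$

Otherwise, by compactness, there are $k$-rich words violating (8), with lengths tending to infinity, along which $\hat w$ converges to some $\phi\in S$. Richness gives $\phi(e)>0$ for all $e\in I^{k+1}$. The chain $\theta^*\in M(k)$ that agrees with $\phi$ on $I^{k+1}$ is therefore positive, and $d(\theta^*,\phi)\le2^{-k-1}$. These words satisfy (3) for $\theta^*$. By Theorem 1, the posterior mass of the ball of radius $2^{-k-2}$ about $\theta^*$ tends to 1. That ball eventually lies within $2^{-k}$ of $\hat w$, a contradiction.

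Choose increasing dates $t(k)$ so that (8) holds for all $k$-rich words of length at least $t(k)$, and so that

$$\sum_{n\ge t(k)}|I|^{k+1}\exp\Big(-\tfrac12\pi_k^2\lfloor n/(k+1)\rfloor\Big)\le2^{-k}. \tag{9}$$

Let $\theta'$ be positive with constant $\gamma$, and let $k+1\ge1/\gamma$. Cut $r=\lfloor n/(k+1)\rfloor$ consecutive disjoint blocks of length $k+1$ from $x_n$. Given the earlier blocks, each equals a prescribed word with probability at least $\gamma^{k+1}\ge\pi_k$. The number that do so stochastically dominates a binomial variable $Y$ with parameters $(r,\pi_k)$.

Hoeffding's (1963) inequality states that $\Pr\{Y\le r(\pi_k-\epsilon)\}\le\exp(-2r\epsilon^2)$ for $\epsilon>0$. With $\epsilon=\pi_k/2$, it shows that the term indexed by $n$ in (9) bounds the probability that $x_n$ is not $k$-rich. By the Borel–Cantelli lemma, almost surely there is a $K$ such that (8) holds for $w=x_n$ whenever $k\ge K$ and $n\ge t(k)$.

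Finally, $\hat x_n\to\theta'$ a.s. by the ergodic theorem. The lemma follows on enlarging $K$ so that $2^{-K}<\delta/2$ and $d(\hat x_n,\theta')<\delta/2$ for all $n\ge t(K)$. $\blacksquare$

**Proof of Theorem 3.** Take $a_k=\min\{m_0(w):|w|\le t(k)\}$. Fix $\delta>0$, let $F=\{\theta:d(\theta,\theta')\ge\delta\}$, and write

$$\psi(x_n)(F)=\sum_ku_n(k),\qquad u_n(k)=\frac{\alpha_k\int_F\theta(x_n)\,d\mu_k(\theta)}{m(x_n)}\le1.$$

For fixed $k$, choose $L\ge k$ with $\theta'\in M(L)$. Then $u_n(k)$ is at most the posterior probability of $F$ under the prior proportional to $\sum_{\ell\le L}\alpha_\ell\mu_\ell$. This prior has full support on $M(L)$, where $\theta'$ is irreducible. Hence $u_n(k)\to0$ a.s., by Theorem 1.

A positive chain is ergodic, so we may take $K$ from Lemma 4. Let $k\ge K$. If $n\ge t(k)$, then $u_n(k)\le\psi^k(x_n)(F)\le2^{-k}$. If $n<t(k)$, then $m(x_n)\ge\alpha_0a_k$. In either case

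$$u_n(k)\le2^{-k}+\frac{\alpha_k}{\alpha_0a_k}.$$

This bound is summable in $k$, so $\psi(x_n)(F)\to0$ a.s. by dominated convergence. Taking $\delta=1,\frac12,\frac13,\dots$ gives consistency. $\blacksquare$

Admissible weights always exist, for instance $\alpha_k$ proportional to $2^{-k}a_k$. I do not claim that this rate of decrease is the slowest possible.

## 4 Consistency under Model Revision

In Radner's revision procedure, the observer adopts the prior $\mu_k$ on $M(k)$ at a date $\tau(k)$ and uses its posterior $\psi^k$ until date $\tau(k+1)$. Let $\nu^k$ be the joint law of $(\theta,x)$ when $\theta$ is drawn from $\mu_k$ and $x$ from $\theta$. Let $M'(k)$ be the set of irreducible members of $M(k)$, and let $V^k(\theta,\delta)$ be the open ball in $M'(k)$ of radius $\delta$ about $\theta$, for the Euclidean distance between pairs $(Q,s)$.

**Theorem 5** (Radner's Theorem 10). *Let $\mu_k[M'(k)]=1$ for every $k$. For any positive numbers $\delta_k,\epsilon_k$, there are increasing dates $\tau(k)$ and sets $A(k)\subset M'(k)\times X$ such that $\nu^k[A(k)]\ge1-\epsilon_k$ and*

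$$\psi^k(x_n)\big[V^k(\theta,\delta_k)\big]\ge1-\epsilon_k \tag{10}$$

*for all $(\theta,x)\in A(k)$ and $n\ge\tau(k)$.*

**Proof.** Fix $k$. Almost every $\theta$ under $\mu_k$ is irreducible and lies in the support of $\mu_k$. The ball $V^k(\theta,\delta_k)$ is weak* open in $M'(k)$, which carries the posterior. Let $A_t$ be the set of $(\theta,x)\in M'(k)\times X$ for which (10) holds at every $n\ge t$. By Theorem 1 and Fubini's theorem, the sets $A_t$ increase to a set of $\nu^k$-measure 1. Choose $\tau(k)$, larger than the preceding dates, with $\nu^k[A_{\tau(k)}]\ge1-\epsilon_k$, and put $A(k)=A_{\tau(k)}$. $\blacksquare$

Theorem 5 measures confidence by the observer's own priors. Lemma 4 gives a guarantee under the true law.

**Corollary 6.** *Let each $\mu_k$ have full support on $M(k)$, and let the increasing revision dates satisfy $\tau(k)\ge t(k)$, with $t(k)$ as in Lemma 4. Then, for every positive ergodic $\theta'\in S$, the posterior in use at date $n$ converges weak\* to $D(\theta')$, $\theta'$-almost surely.*

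**Proof.** The order $k(n)$ in use at date $n$ tends to infinity and satisfies $n\ge t(k(n))$. By Lemma 4, for each $\delta>0$ the posterior mass of $\{\theta:d(\theta,\theta')\ge\delta\}$ is almost surely at most $2^{-k(n)}$ for all large $n$. $\blacksquare$

Radner closes by asking whether model revision works for all stationary processes. Corollary 6 answers this for the positive ergodic ones, with a single schedule of revisions for the whole class.
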